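# Null Concentration for Max-Test-Calibrated Stein Shrinkage without Small-Ball or Gaussian Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-test-calibrated Stein shrinkage weights a full regression fit according to the ratio of a squared maximum partial-$t$ statistic to a simulated inverse-moment constant. Yüzbaşı (2026) proved that this ratio tends to one under the null. That theorem assumes homoskedastic Gaussian errors, a small-ball inequality, a diverging number of draws, and a Gaussian width $a$ with $a\to\infty$ and $a^2=o(d)$, where $d$ is the residual dimension. For Gaussian errors, any number of draws, and $q$ arbitrarily dependent excluded predictors with $q^{1/(d-1)}=o(\sqrt d)$, we show that the limit holds if and only if $a\to\infty$. This super-exponential range of $q$ cannot be enlarged. The same equivalence holds for independent sub-exponential errors when $a^2/d$ stays away from one and Talagrand's sup-norm $\gamma_1$ functional of the design is $o(a)$. A stronger design condition covers heavy tails, and a residual-multiplier calibration covers unequal variances. The main tool is a comparison between non-Gaussian and Gaussian expected maxima that has leading constant one and does not involve the number of predictors.

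**Keywords:** inverse-moment calibration; Gaussian width; generic chaining; maximum partial-$t$ statistic; heteroskedasticity.

## 1 Introduction

A Stein-type estimator should stay near its restricted fit when the restriction is true. In the ultra-high-dimensional construction of Yüzbaşı (2026), the weight on the full fit is essentially $(1-\widehat\kappa/T^2)_+$. Here $T$ is the largest of $q$ absolute partial-$t$ statistics, and $1/\widehat\kappa$ averages $T^{-2}$ over $B$ Gaussian draws. The method therefore rests on the null limit $T^2/\widehat\kappa\to1$. Theorem 8 of that paper proves this limit for homoskedastic Gaussian errors under

$$
a\to\infty,\qquad a^2/d\to0,\qquad B\to\infty,\qquad \mathbb P(Z\le ta)\le Ct^\gamma\quad(0<t\le1),\tag{1}
$$

where $Z$ is the unstudentized Gaussian maximum, $a=\mathbb EZ$, and $\gamma>8$. These conditions are verified there only for independent Gaussian columns with $(\log q)^3=o(d)$. The paper's application is sensitive to the error model, and a robust inverse-moment weight is left open.

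Three lines of work bear on the problem. Small-ball bounds for Gaussian norms were obtained by Latała and Oleszkiewicz (2005) and Klartag and Vershynin (2007). Maximal spurious correlations were studied by Zhang (2017) and Fan, Shao and Zhou (2018), and recent central limit theorems handle maxima with unrestricted covariance (Lopes and Masini, 2026; Chernozhukov et al., 2026). Closest to our main tool are the comparisons of expected maxima by Talagrand (2002) and Sharma (2023). Their errors are additive but grow with $\log q$. Generic chaining avoids $\log q$ but loses constant factors (Talagrand, 2021), so it cannot show that a ratio tends to one.

We combine the two advantages. If $b$ is the sup-norm $\gamma_1$ functional of the residualized columns, then replacing Gaussian errors by standardized sub-exponential errors changes the expected maximum by $O(\sqrt{ab}+b)$. The proof smooths the maximum separately on every cell of a chaining tree.

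The contributions are as follows.

1. For Gaussian errors, we give finite-sample bounds and necessary and sufficient conditions for null concentration (Theorem 3). Of the four conditions in (1), only the first is needed for $T^2/\widehat\kappa\to1$ when $q^{1/(d-1)}=o(\sqrt d)$.
2. We prove the comparison inequality just described (Theorem 4).
3. We extend null concentration to skewed, discrete and heavy-tailed errors, and justify an inverse-moment weight under heteroskedasticity (Theorems 5 and 6).
4. We show that neither the range of $q$ nor the condition $b=o(a)$ can be relaxed in general (Proposition 7).

Section 2 sets out the procedure, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the supplementary material.

## 2 Methodology

### 2.1 Model and notation

Let $y=X\beta^0+\varepsilon\in\mathbb R^n$. A core $A$ of predictors is chosen on an independent sample, and we condition throughout on that sample and on $X$. The selected null $H_0(A)$ states that all coefficients outside $A$ vanish.

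Let $M$ be the orthogonal projection that removes the intercept and the columns in $A$, and let $d=\operatorname{rank}M\ge2$. The excluded columns with $MX_j\ne0$ give unit vectors

$$v_j=MX_j/\|MX_j\|_2,\qquad j=1,\dots,q.$$

We write $G$ for a standard Gaussian vector and $\circ$ for the coordinatewise product. Constants $C$ are universal, and constants $C_K$ depend only on $K$. In limit statements the design, the error laws and $B$ may all vary with $n$.

### 2.2 Maximum statistic and inverse-moment calibration

For $x\in\mathbb R^n$, put

$$
Z(x)=\max_{j\le q}|v_j^{\mathsf T}x|,\qquad R(x)=\|Mx\|_2,\qquad
\mathcal T(x)^2=\frac{(d-1)Z(x)^2}{R(x)^2-Z(x)^2}.\tag{2}
$$

The maximum partial-$t$ statistic is $T=\mathcal T(y)$, which equals $\mathcal T(\varepsilon)$ under $H_0(A)$. Let $g_1,\dots,g_B$ be independent copies of $G$, independent of the data. The calibration and positive-part weight of Yüzbaşı (2026) are

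$$
\kappa=\{\mathbb E\,\mathcal T(G)^{-2}\}^{-1},\qquad
\widehat\kappa=\Big\{\frac1B\sum_{k=1}^B\mathcal T(g_k)^{-2}\Big\}^{-1},\qquad
w_{\rm PS}=\Big(1-\frac{\widehat\kappa}{T^2\vee\epsilon}\Big)_+,
$$

where $\epsilon>0$ is a fixed numerical guard. For unequal variances we use the residuals $\widehat\varepsilon=My$ and set

$$
\widehat\kappa_{\rm R}=\Big\{\frac1B\sum_{k=1}^B\mathcal T(g_k\circ\widehat\varepsilon)^{-2}\Big\}^{-1}.\tag{3}
$$

The draws in (3) are those of the wild, or multiplier, bootstrap (Wu, 1986; Chernozhukov, Chetverikov and Kato, 2013). An undefined ratio may be given any value. This does not affect the results below.

### 2.3 Two functionals of the design

Let $V\subset\mathbb R^n$ be finite. A sequence $(\mathcal Q_k)_{k\ge0}$ of nested partitions of $V$ is *admissible* if $\mathcal Q_0=\{V\}$ and $|\mathcal Q_k|\le2^{2^k}$. Write $Q_k(v)$ for the cell containing $v$, and $\Delta_2,\Delta_\infty$ for diameters in $\ell_2,\ell_\infty$. Define

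$$
a(V)=\mathbb E\max_{v\in V}v^{\mathsf T}G,\qquad
b(V)=\inf\ \max_{v\in V}\sum_{k\ge0}2^k\Delta_\infty\{Q_k(v)\},
$$

with the infimum over admissible sequences. Thus $b(V)$ is Talagrand's $\gamma_1(V,\ell_\infty)$.

For the design, let $a$ and $b$ be these quantities for $V=\{0,\pm v_1,\dots,\pm v_q\}$, so that $a=\mathbb EZ(G)<\sqrt d$. Leaving $V$ undivided until $2^{2^k}\ge|V|$ gives

$$
b\le C\mu\log(2q),\qquad \mu=\max_j\|v_j\|_\infty.\tag{4}
$$

## 3 Theory

### 3.1 Null geometry

The small-ball condition in (1) follows from $a\to\infty$.

**Proposition 1 (Automatic small-ball bound).** *Let $\mathcal N$ be a seminorm and let $x,\gamma>0$ satisfy*
$$\mathbb P\{\mathcal N(G)\le2x\}\ge1/2,\qquad \mathbb P\{\mathcal N(G)\le x/2\}\le4^{-\gamma}/2.$$
*Then $\mathbb P\{\mathcal N(G)\le tx\}\le(2t)^\gamma$ for all $t>0$. This applies to $\mathcal N=Z$ and $x=a$ whenever $a^2\ge12\gamma+6$.*

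Proposition 1 is not new. It is the argument of Latała and Oleszkiewicz (2005) and Klartag and Vershynin (2007), stated so that it also applies to (3). The next result limits how tightly the statistic can concentrate.

**Proposition 2 (Density of the studentized maximum).** *For every design, $\mathcal T(G)$ has a density bounded by $a$, and $\log\mathcal T(G)$ has a density bounded by $1+a^2$.*

For unstudentized maxima, bounds of this kind are due to Chernozhukov, Chetverikov and Kato (2015) and, with constant one, Chernozhukov and Koike (2026). Our proof carries the monotone density factorization of the former paper to the sphere.

### 3.2 Necessary and sufficient conditions under Gaussian errors

**Assumption 1 (Gaussian errors).** $\varepsilon\sim N_n(0,\sigma^2I_n)$ for some $\sigma>0$.

Define the null scale and the error rate

$$
s^2=\frac{d\,a^2}{d-a^2},\qquad \delta=\frac1a+\frac1{\sqrt{d-a^2}}.
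$$

**Theorem 3 (Gaussian null concentration).** *Under $H_0(A)$ and Assumption 1, the following hold for arbitrary $B\ge1$.*

*(i) There is a universal $C$ such that, whenever $\delta\le1/C$,*
$$
\Big\|\frac{s^2}{T^2}-1\Big\|_{L^2}\le C\delta,\qquad
\Big|\frac{s^2}{\kappa}-1\Big|\le C\delta,\qquad
\Big\|\frac{s^2}{\widehat\kappa}-\frac{s^2}{\kappa}\Big\|_{L^2}\le\frac{C\delta}{\sqrt B}.
$$
*For every design and every $x>0$,*
$$\mathbb P\{|\log(T^2/\widehat\kappa)|\le x\}\le(1+a^2)x.$$

*(ii) $T^2/s^2\overset p\to1$ if and only if $a\to\infty$ and $d-a^2\to\infty$. Also, $T^2/a^2\overset p\to1$ if and only if $a\to\infty$ and $a^2/d\to0$.*

*(iii) If $d-a^2\to\infty$, and in particular if*
$$q^{1/(d-1)}=o(\sqrt d),\tag{5}$$
*then $T^2/\widehat\kappa\overset p\to1$ if and only if $a\to\infty$.*

Since $s\ge a$, the guard is asymptotically inactive when $\delta\to0$, and $w_{\rm PS}=O_p(\delta)$. If also $a^2/d\to0$, then $s/a\to1$. Hence every conclusion of Theorem 8 of Yüzbaşı (2026) holds without the last two conditions in (1).

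Condition (5) allows $\log q\le c\,d\log d$ for any $c<1/2$. For independent Gaussian columns, any fixed number of the $v_j$ are asymptotically orthogonal, so $a\overset p\to\infty$ whenever $q,d\to\infty$. For that design, (5) therefore replaces $(\log q)^3=o(d)$ as a condition for $T^2/\widehat\kappa\overset p\to1$.

### 3.3 Width comparison with leading constant one

**Theorem 4 (Cardinality-free comparison).** *Let $\xi_1,\dots,\xi_n$ be independent, with $\mathbb E\xi_i=0$, $\mathbb E\xi_i^2=1$ and $\mathbb Ee^{|\xi_i|/K}\le2$. For every finite $V\subset\mathbb R^n$ and all real offsets $(c_v)_{v\in V}$,*
$$
\Big|\mathbb E\max_{v\in V}(v^{\mathsf T}\xi+c_v)-\mathbb E\max_{v\in V}(v^{\mathsf T}G+c_v)\Big|
\le C_K\Big\{\sqrt{a(V)\,b(V)}+b(V)\Big\}.\tag{6}
$$

For random signs, Talagrand (2002) obtained the error $C\mu^{1/2}(\log 2q)^{3/4}$, which is informative when $\mu^2\log(2q)\le1$. In that range (4) and (6) recover this bound, without symmetry or boundedness.

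Inequality (6) can be much stronger. Let $n=2^J$, take an empty core, and let $h_{kl}$, for $0\le k<J$ and $1\le l\le2^k$, be the orthonormal discrete Haar vectors. Take as columns all $q=2^{n-1}$ vectors $\sum_{k,l}\pm2^{-k}h_{kl}$. Their common squared norm lies in $[1,2)$, so $a\asymp\log n$. Grouping columns by their signs at levels below $k$ gives cells of $\ell_\infty$ diameter $O(2^{-k/2}n^{-1/2})$ for $k<J$, and singletons afterwards. Hence $b=O(1)$, and the error in (6) is $O(\sqrt{\log n})=o(a)$. In contrast, $\mu\log q$ and $\mu^{1/2}(\log q)^{3/4}$ are both of order $\sqrt n$.

### 3.4 Non-Gaussian and heteroskedastic errors

Let $\sigma=(\sigma_1,\dots,\sigma_n)$ now be the vector of error standard deviations. By scale invariance we may take $\max_i\sigma_i=1$. Put

$$
\bar a=\mathbb EZ(\sigma\circ G),\qquad \bar d=\sum_iM_{ii}\sigma_i^2,\qquad
\bar s^2=\frac{d\,\bar a^2}{\bar d-\bar a^2}.
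$$

With equal variances these are $a$, $d$ and $s^2$.

**Assumption 2 (Independent errors).** The errors are $\varepsilon_i=\sigma_i\xi_i$, where the $\xi_i$ are independent with mean zero and variance one, and $\min_i\sigma_i\ge c_0$ for a fixed $c_0>0$. Also $d\to\infty$, $\limsup\bar a^2/\bar d<1$, and one of the following holds.

(a) $\mathbb Ee^{|\xi_i|/K}\le2$ for a fixed $K$, and $b/a\to0$.

(b) The $\xi_i^2$ are uniformly integrable over $i$ and $n$, and there are $K_n\to\infty$ with $\mathbb P(\max_i|\xi_i|>K_n)\to0$ and $K_nb/a\to0$.

The conditions on $d$ and $\bar a^2/\bar d$ follow from the others when $\liminf d/n>0$; see Section A.6.

**Theorem 5 (Non-Gaussian null concentration).** *Under $H_0(A)$ and Assumption 2,*
$$T^2/\bar s^2\overset p\to1\quad\text{if and only if}\quad a\to\infty.$$
*If the variances are equal, then for arbitrary $B\ge1$,*
$$T^2/\widehat\kappa\overset p\to1\quad\text{if and only if}\quad a\to\infty.$$
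*In case (a) with $a\to\infty$, the error in each limit is $O_p(a^{-1}+\sqrt{b/a})$.*

Suppose, for example, that $\mu=O(n^{-1/2})$ and $a^2\asymp\log q$. By (4), the design condition in (a) holds when $\log q=o(n)$. If the errors have uniformly bounded moments of order $r>2$, then (b) holds when $\log q=o(n^{1-2/r})$. The Haar design satisfies $b=o(a)$ with $q=2^{n-1}$.

With unequal variances, Gaussian draws still target $s^2$, which can differ from $\bar s^2$. The calibration (3) corrects this.

**Theorem 6 (Robust inverse-moment calibration).** *Suppose that $H_0(A)$ and Assumption 2 hold, with (a) strengthened to $\mathbb Ee^{\xi_i^2/K^2}\le2$. If $a\to\infty$ and $\|(I-M)\varepsilon\|_\infty\overset p\to0$, then for arbitrary $B\ge1$,*
$$\widehat\kappa_{\rm R}/\bar s^2\overset p\to1,\qquad T^2/\widehat\kappa_{\rm R}\overset p\to1.$$
*In particular, the positive-part weight built from $\widehat\kappa_{\rm R}$ tends to zero in probability.*

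The last hypothesis says that the submodel's fitted values are uniformly consistent. Let $h=\max_i(1-M_{ii})$ be the largest core leverage. By Cauchy–Schwarz the hypothesis holds if $(n-d)h\to0$. For sub-Gaussian errors, a union bound shows that $h\log n\to0$ suffices.

### 3.5 Sharpness of the conditions

**Proposition 7 (Sharpness).**

*(i) If $d\to\infty$ and $\liminf q^{1/(d-1)}/\sqrt d>0$, there are designs of these dimensions with $a\to\infty$ for which $T^2/\widehat\kappa$ does not tend to one under the Gaussian null.*

*(ii) There are designs with $a\to\infty$ and $a^2/d\to0$ for which $a(T^2/s^2-1)$ has a nondegenerate limit law under the Gaussian null.*

*(iii) For every $\eta>0$ there are designs with entries $\pm1$, $a\to\infty$, $a^2/d\to0$ and $\limsup b/a\le\eta$ with the following property. Under the null with independent symmetric $\pm1$ errors, $T^2/\widehat\kappa$ converges in probability to a constant other than one.*

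Thus the rate $1/a$ is attained, and neither (5) nor $b=o(a)$ can be replaced by a bound with a small fixed constant.

## 4 Discussion

Over the ranges considered here, divergence of the Gaussian width decides whether the calibrated ratio concentrates. The number of predictors becomes an obstacle under Gaussian errors only at the super-exponential boundary (5). For other error laws, the ratio $b/a$ controls the effect of non-normality.

Several limitations remain. Proposition 7 is a worst-case statement and does not show that $b=o(a)$ is necessary for each design. We do not claim that the square root in (6) is optimal. When $\log q$ is moderate, the central limit theorems cited in Section 1 can give finer approximations. Theorems 5 and 6 concern the shrinkage weight, and do not establish the level of the rank test under non-Gaussian errors. Finally, passing from the weight to coefficient risk still requires an integrability condition such as the one in Corollary 14 of Yüzbaşı (2026).

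## Supplementary material

## A Proofs and technical derivations

### A.1 Results used without proof

**(T1) Gaussian concentration.** If $f$ is 1-Lipschitz, then $\operatorname{Var}f(G)\le1$, and each tail of $f(G)-\mathbb Ef(G)$ at $t>0$ is at most $e^{-t^2/2}$ (Boucheron, Lugosi and Massart, 2013, Chapters 3 and 5).

**(T2) The (B) theorem.** For a seminorm $\mathcal N$, the function $u\mapsto\log\mathbb P\{\mathcal N(G)\le e^u\}$ is concave (Cordero-Erausquin, Fradelizi and Maurey, 2004).

**(T3) The majorizing measure theorem.** The width $a(V)$ is within universal factors of
$$\inf\max_{v\in V}\sum_{k\ge0}2^{k/2}\Delta_2\{Q_k(v)\},$$
where the infimum is over admissible sequences (Talagrand, 2021, Chapter 2).

**(T4) Bernstein's and Hoeffding's inequalities.** Let the $W_i$ be independent and centered, and let $r\ge2$. If
$$\mathbb E|W_i|^j\le j!\,\alpha_1^2\alpha_2^{j-2}\qquad\text{for all integers }j\ge2,\tag{7}$$
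then $\|x^{\mathsf T}W\|_{L^r}\le C(\alpha_1\sqrt r\|x\|_2+\alpha_2r\|x\|_\infty)$. If $|W_i|\le\alpha_2$, then $\|x^{\mathsf T}W\|_{L^r}\le C\alpha_2\sqrt r\|x\|_2$ (Boucheron, Lugosi and Massart, 2013, Chapter 2).

We also use that $\tau\mapsto\mathbb EZ(\tau\circ G)$ is convex and even in each coordinate, hence nondecreasing in each $|\tau_i|$. Therefore
$$
a\min_i|\tau_i|\le\mathbb EZ(\tau\circ G)\le a\|\tau\|_\infty.\tag{8}
$$

### A.2 Proof of Proposition 1

The function $\varphi(u)=\log\mathbb P\{\mathcal N(G)\le e^ux\}$ is concave by (T2). By hypothesis, its chord over $[-\log2,\log2]$ has slope at least $\gamma$. Hence, for $t\le1/2$,
$$\varphi(\log t)\le\varphi(-\log2)+\gamma\log(2t)\le\gamma\log(2t).$$
For $t>1/2$ the bound is trivial.

For $\mathcal N=Z$ and $x=a$, Markov's inequality gives the first hypothesis. By (T1), $\mathbb P\{Z(G)\le a/2\}\le e^{-a^2/8}$, which is at most $4^{-\gamma}/2$ when $a^2\ge12\gamma+6$. ∎

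### A.3 Proof of Proposition 2

Write $Z=Z(G)$ and $R=R(G)$, and define $\vartheta\in[0,\pi/2]$ by $\cos\vartheta=Z/R$. Then $\mathcal T(G)=\sqrt{d-1}\cot\vartheta$. The angle $\vartheta$ is independent of $R$. It is the geodesic distance from a uniform point on the unit sphere of $\operatorname{range}M$ to the set $\{\pm v_j\}$.

Up to null sets, the sphere is partitioned by the Voronoi cells of the distinct points $w$ of this set. The cell of $w$ is the intersection of the sphere with a convex cone containing $w$. If it contains $w\cos\theta+e\sin\theta$, with $e\perp w$ a unit vector and $\theta<\pi/2$, then it contains the corresponding point for every smaller $\theta$. Polar coordinates about each $w$ therefore show that $\vartheta$ has density
$$f(\theta)=\psi(\theta)\sin^{d-2}\theta,\qquad \psi\text{ nonincreasing}.$$
For $k=1,2$ it follows that
$$
\mathbb E\cos^k\vartheta\ge\psi(\theta)\cos^{k-1}\theta\int_0^\theta\sin^{d-2}x\,\cos x\,dx
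=\frac{f(\theta)\sin\theta\cos^{k-1}\theta}{d-1}.
$$

By change of variables, the density of $\mathcal T(G)$ is
$$\frac{f(\theta)\sin^2\theta}{\sqrt{d-1}}\le\sqrt{d-1}\,\mathbb E\cos\vartheta=\frac{a\sqrt{d-1}}{\mathbb ER}\le a,$$
because $(\mathbb ER)^2\ge d-1$ by (T1). The density of $\log\mathcal T(G)$ is
$$f(\theta)\sin\theta\cos\theta\le(d-1)\mathbb E\cos^2\vartheta=\frac{d-1}d\,\mathbb EZ^2\le1+a^2.\qquad∎$$

### A.4 Proof of Theorem 3

By scale invariance, take $\varepsilon=G$.

*Part (i).* Put
$$N=(R^2-Z^2)^{1/2}=\min_j\|(M-v_jv_j^{\mathsf T})G\|_2.$$
Each $M-v_jv_j^{\mathsf T}$ is an orthogonal projection, so $N$ is a 1-Lipschitz function of $G$. By (2),
$$
\frac sT=\sqrt{\frac d{d-1}}\cdot\frac aZ\cdot\frac N{\sqrt{d-a^2}}.\tag{9}
$$
The first factor differs from one by at most $1/d\le\delta$.

For small $\delta$, Proposition 1 applies with $\gamma=17$ and gives $\|a/Z\|_{L^{16}}\le C$. Hence, by (T1),
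$$\|a/Z-1\|_{L^8}\le\|a/Z\|_{L^{16}}\|Z/a-1\|_{L^{16}}\le C/a.$$

Next, $(\mathbb EN)^2=d-a^2-\operatorname{Var}Z-\operatorname{Var}N$, and both variances are at most one. Thus (T1) gives $\|N-\sqrt{d-a^2}\|_{L^8}\le C$.

Hölder's inequality in (9) now yields $\|s/T-1\|_{L^4}\le C\delta$, and so $\|s^2/T^2-1\|_{L^2}\le C\delta$. The other two bounds follow because $s^2/\kappa$ is the mean of $s^2/T^2$, and $s^2/\widehat\kappa$ averages $B$ independent copies of it. For the last assertion, condition on $\widehat\kappa$ and apply Proposition 2 to an interval of length $x$ for $\log T$.

*Part (ii).* Sufficiency follows from (i). Conversely, by Proposition 2 either limit forces $a\to\infty$. Then $d\to\infty$ and $Z/a\overset p\to1$.

If $T^2/s^2\overset p\to1$, then (9) gives $N^2/(d-a^2)\overset p\to1$. Since $\mathbb EN^2=d-a^2-\operatorname{Var}Z$, Fatou's lemma implies
$$\operatorname{Var}Z/(d-a^2)\to0.$$
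Independence of $R$ and $\vartheta$, together with $\mathbb ER^3=(d+1)\mathbb ER$, gives $\operatorname{Cov}(Z,R^2)=a$. Hence $\operatorname{Var}Z\ge a^2/(2d)$ by Cauchy–Schwarz. If $d-a^2$ were bounded along a subsequence, this lower bound would tend to $1/2$ there, a contradiction.

If instead $T^2/a^2\overset p\to1$, then $N^2/d\overset p\to1$. Since $R^2/d\overset p\to1$, we get $Z^2/d\overset p\to0$, and so $a^2/d\to0$.

*Part (iii).* The equivalence follows from (i). It remains to show that (5) implies $d-a^2\to\infty$. The variable $N^2$ is the minimum of $q$ variables with law $\chi^2_{d-1}$. The union and Chernoff bounds give
$$\mathbb P\{N^2\le t(d-1)\}\le q(et)^{(d-1)/2},\qquad0<t<1.$$
The right side equals $1/2$ at $t=e^{-1}(2q)^{-2/(d-1)}$. Therefore
$$d-a^2\ge\mathbb EN^2\ge\frac{d-1}{2e}(2q)^{-2/(d-1)},$$
which diverges under (5). ∎

### A.5 Proof of Theorem 4

The nested log-sum-exp in Step 2 has the form used in nested logit models (McFadden, 1978) and spin glass theory (Guerra, 2003). Step 4 is a randomized Lindeberg interpolation in the spirit of Deng and Zhang (2020) and Chernozhukov et al. (2022), with weights that play the role of a centered Stein kernel. The new estimate is Step 3.

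Assume $|V|\ge2$. Enlarge $K$ so that $K\ge2$; then $G$ also satisfies the hypotheses. In this proof write $a=a(V)$, $b=b(V)$ and $F(x)=\max_v(v^{\mathsf T}x+c_v)$.

**Step 1: the tree.** Take nearly optimal admissible sequences for (T3) and for $b$. Let $\mathcal Q_0=\{V\}$, and for $k\ge1$ let $\mathcal Q_k$ be the common refinement of their partitions at level $k-1$. This sequence is admissible. With $b_k(v)=2^k\Delta_\infty\{Q_k(v)\}$, every $v\in V$ satisfies
$$
\sum_k2^{k/2}\Delta_2\{Q_k(v)\}\le Ca,\qquad\sum_kb_k(v)\le Cb.\tag{10}
$$
Since these sums are finite, all cells are singletons from some level onward.

Cells at different levels are regarded as distinct. Choose $t_Q\in Q$ for each cell, and put $v^{(k)}=t_{Q_k(v)}$. At most $2^{2^{l+2}}$ points are chosen at levels up to $l+1$. Let $\mathcal D_l$ be the set of their pairwise differences, and put $r_l=2^{l+1}$. Then $|\mathcal D_l|^2\le2^{8r_l}$.

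For a random vector $W$ with finite moments and sets $\mathcal X_l\subset\mathbb R^n$ with $|\mathcal X_l|\le2^{8r_l}$, define
$$
\Xi=\sup_{l\ge0}\max_{z\in\mathcal X_l}\frac{|z^{\mathsf T}W|}{\|z^{\mathsf T}W\|_{L^{r_l}}},\qquad 0/0=0.\tag{11}
$$
For $t\ge2^9$, Markov's inequality gives
$$\mathbb P(\Xi>t)\le\sum_l(2^8/t)^{r_l}\le2(2^8/t)^2.$$
Thus $\mathbb E\Xi\le C$.

Take $\mathcal X_l=\mathcal D_l$ and write $v-t_V=\sum_l(v^{(l+1)}-v^{(l)})$. Then (T4) and (10) give the standard chaining bound: for independent centered $W_i$ satisfying (7),
$$
\mathbb E\max_{v\in V}|(v-t_V)^{\mathsf T}W|\le C(\alpha_1a+\alpha_2b).\tag{12}
$$

**Step 2: smoothing along the tree.** Fix $\lambda\ge1$. For a singleton cell $Q=\{v\}$, put $F_Q(x)=v^{\mathsf T}x+c_v$. For any other cell $Q\in\mathcal Q_k$, put
$$
\theta_Q=\frac{\Delta_2(Q)}{\lambda2^{k/2}}+\Delta_\infty(Q),\qquad
F_Q=\theta_Q\log\sum_{Q'}\exp(F_{Q'}/\theta_Q),
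$$
where $Q'$ runs over the cells of $\mathcal Q_{k+1}$ inside $Q$. Let $\widetilde F$ be the function at the root.

We have $0\le F_Q-\max_{Q'}F_{Q'}\le2^{k+1}\theta_Q$. Following maximizing children down the tree and using (10) gives
$$
0\le\widetilde F-F\le C(a/\lambda+b).\tag{13}
$$

For fixed $x$, let $\Pi$ be the probability measure on $V$ with $\Pi(Q'\mid Q)$ proportional to $\exp\{F_{Q'}(x)/\theta_Q\}$. Let $m_Q$ be the mean of $\Pi(\cdot\mid Q)$. Differentiating the recursion gives
$$\nabla F_Q=m_Q,\qquad\nabla^2F_Q=\sum_{Q'}\Pi(Q'\mid Q)\nabla^2F_{Q'}+\Gamma_Q/\theta_Q,$$
where $\Gamma_Q$ is the covariance matrix of the child means:
$$
\Gamma_Q=\sum_{Q'}\Pi(Q'\mid Q)(m_{Q'}-t_Q)(m_{Q'}-t_Q)^{\mathsf T}-(m_Q-t_Q)(m_Q-t_Q)^{\mathsf T}.\tag{14}
$$
Summing over the non-singleton cells of all levels,
$$
\nabla^2\widetilde F(x)=\sum_Q\Pi(Q)\,\Gamma_Q/\theta_Q.\tag{15}
$$
In particular, $\widetilde F$ has bounded second derivatives.

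**Step 3: a randomly weighted trace of the Hessian.** Let $0<u\le1$. Let $\zeta_1,\dots,\zeta_n$ be independent and centered, with $|\zeta_i|\le C_K/u$ and $\mathbb E\zeta_i^2\le C_K/u$. We claim that
$$
\mathbb E\sup_x\Big|\sum_i\zeta_i\,\partial_i^2\widetilde F(x)\Big|\le C_K\,b\,H(u),
\qquad H(u)=\frac\lambda{\sqrt u}+\frac{\sqrt\lambda}u.\tag{16}
$$

Combine the two bounds in (T4), and bound a minimum by a geometric mean. This gives
$$
\|z^{\mathsf T}\zeta\|_{L^r}\le C_K\Big\{u^{-1/2}\sqrt r\|z\|_2+u^{-1}\big(\sqrt r\|z\|_2\cdot r\|z\|_\infty\big)^{1/2}\Big\}.\tag{17}
$$
Define $\Xi$ by (11) with $W=\zeta$ and $\mathcal X_l=\{z\circ z':z,z'\in\mathcal D_l\}$.

Let $Q\in\mathcal Q_k$ be a non-singleton cell and let $v,w\in Q$. Since $v^{(k)}=w^{(k)}=t_Q$, telescoping gives
$$
(v-t_Q)\circ(w-t_Q)=\sum_{l\ge k}\Big\{(v^{(l+1)}-v^{(l)})\circ(w^{(l+1)}-t_Q)+(w^{(l+1)}-w^{(l)})\circ(v^{(l)}-t_Q)\Big\}.
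$$
Both products in the $l$th term belong to $\mathcal X_l$. Let $z$ be the first. Its first factor has sup norm at most $2^{-l}b_l(v)$. Its second factor is a difference of points of $Q$, so it has Euclidean norm at most $\lambda2^{k/2}\theta_Q$ and sup norm at most $\theta_Q$. Hence
$$
\sqrt{r_l}\,\|z\|_2\le\sqrt2\,\lambda\,2^{(k-l)/2}\theta_Qb_l(v),\qquad r_l\|z\|_\infty\le2\theta_Qb_l(v).
$$
By (17),
$$|z^{\mathsf T}\zeta|\le C_K\,\Xi\,H(u)\,2^{(k-l)/4}\theta_Qb_l(v).$$
The second product obeys the same bound with $b_l(w)$. Put $\phi_k(v)=\sum_{l\ge k}2^{(k-l)/4}b_l(v)$. Then, simultaneously for all such $Q$, $v$ and $w$,
$$
\Big|\sum_i\zeta_i(v-t_Q)_i(w-t_Q)_i\Big|\le C_K\,\Xi\,H(u)\,\theta_Q\{\phi_k(v)+\phi_k(w)\}.\tag{18}
$$

Average (18) over independent $v,w$ drawn from $\Pi(\cdot\mid Q')$, and also over independent $v,w$ drawn from $\Pi(\cdot\mid Q)$. These averages bound the two parts of (14), so
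$$
\Big|\sum_i\zeta_i(\Gamma_Q)_{ii}\Big|\le C_K\,\Xi\,H(u)\,\theta_Q\sum_{v\in Q}\Pi(v\mid Q)\,\phi_k(v).
$$
Substitution in (15) cancels $\theta_Q$ and gives
$$
\Big|\sum_i\zeta_i\partial_i^2\widetilde F(x)\Big|\le C_K\,\Xi\,H(u)\sum_{v\in V}\Pi(v)\sum_k\phi_k(v)\le C_K\,\Xi\,H(u)\,b.
$$
The last step uses $\sum_k\phi_k(v)\le C\sum_lb_l(v)$ and (10). The bound does not depend on $x$, and $\mathbb E\Xi\le C$. This proves (16).

**Step 4: interpolation to a common reference law.** Let $\Lambda_i$ have the Laplace density $f_K(t)=e^{-|t|/K}/(2K)$. Let $I_i$ and $J_i$ be Bernoulli variables with means $1/(2K^2)$ and $u$. Take all of these independent of each other and of $\xi$. Put
$$\xi_i^\circ=I_i\Lambda_i,\qquad Y_i(u)=J_i\xi_i^\circ+(1-J_i)\xi_i.$$
Then $\xi_i^\circ$ has mean zero and variance one, and its law depends only on $K$.

Because $\xi_i^\circ$ and $\xi_i$ have equal means, we may define
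$$
\rho_i(t)=\mathbb E(\xi_i^\circ-t)_+-\mathbb E(\xi_i-t)_+=\mathbb E(t-\xi_i^\circ)_+-\mathbb E(t-\xi_i)_+.
$$
Both variables exceed $t\ge0$ in absolute value with probability at most $2e^{-t/K}$. Using the first expression for $t\ge0$ and the second for $t<0$, we get
$$|\rho_i(t)|\le2Ke^{-|t|/K}=4K^2f_K(t).$$
For $f$ with a bounded continuous second derivative, Taylor's formula gives
$$
\mathbb Ef(\xi_i^\circ)-\mathbb Ef(\xi_i)=\int f''(t)\rho_i(t)\,dt.\tag{19}
$$
Taking $f(t)=t^2$ shows that $\int\rho_i=0$.

Now put
$$\zeta_i=\frac{2K^2}u\,I_iJ_i\,\frac{\rho_i(\Lambda_i)}{f_K(\Lambda_i)}.$$
These variables are independent and centered, with $|\zeta_i|\le8K^4/u$ and $\mathbb E\zeta_i^2\le32K^6/u$. Moreover $Y_i(u)=\Lambda_i$ whenever $I_iJ_i=1$. Differentiating the product law of $Y(u)$ and applying (19) in each coordinate gives
$$
\frac d{du}\mathbb E\widetilde F\{Y(u)\}
=\sum_i\mathbb E\int\partial_i^2\widetilde F(Y_1,\dots,Y_{i-1},t,Y_{i+1},\dots,Y_n)\,\rho_i(t)\,dt
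=\mathbb E\sum_i\zeta_i\,\partial_i^2\widetilde F\{Y(u)\}.
$$
The vectors $\zeta$ and $Y(u)$ are dependent, but (16) is uniform in $x$ and therefore applies. Since
$$\int_{\lambda^{-2}}^1H(u)\,du\le2\lambda+2\sqrt\lambda\log\lambda\le4\lambda,$$
we obtain from (13) and (16) that
$$
\big|\mathbb EF(\xi^\circ)-\mathbb EF\{Y(\lambda^{-2})\}\big|\le C_K(a/\lambda+\lambda b).
$$

It remains to compare $Y(\lambda^{-2})$ with $\xi$. Their difference $W$ has independent centered coordinates $J_i(\xi_i^\circ-\xi_i)$. These satisfy (7) with $\alpha_1=C_K/\lambda$ and $\alpha_2=2K$. Also
$$|F(\xi+W)-F(\xi)-t_V^{\mathsf T}W|\le\max_v|(v-t_V)^{\mathsf T}W|.$$
So (12) gives $|\mathbb EF\{Y(\lambda^{-2})\}-\mathbb EF(\xi)|\le C_K(a/\lambda+b)$.

With $\lambda=\max\{1,\sqrt{a/b}\}$, the two bounds yield
$$|\mathbb EF(\xi)-\mathbb EF(\xi^\circ)|\le C_K(\sqrt{ab}+b).$$
The same bound holds with $G$ in place of $\xi$. The triangle inequality proves (6). ∎

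### A.6 Proof of Theorem 5

By (8), $c_0a\le\bar a\le a$. Also $c_0^2d\le\bar d\le d$.

We first verify the remark after Assumption 2. In a nearly optimal admissible sequence for $b$, cells at level $k$ have Euclidean diameter at most $\min(2,2^{1-k}\sqrt n\,b)$. Then (T3) gives $a\le C(\sqrt n\,b)^{1/2}$, that is, $a/\sqrt n\le Cb/a\to0$. Hence $\bar a^2/\bar d\to0$ when $\liminf d/n>0$.

**Step 1: transfer to Gaussian errors.** Let $\omega$ be either the vector of ones or a standard Gaussian vector independent of $\varepsilon$. For the Gaussian choice, strengthen (a) as in Theorem 6. We prove two claims:

(C1) $R(\omega\circ\varepsilon)^2/\bar d\overset p\to1$.

(C2) Along any subsequence on which $Z(\sigma\circ G)/\bar a$ converges in law, $Z(\omega\circ\varepsilon)/\bar a$ converges to the same law.

Let $\chi$ satisfy the hypotheses of Theorem 4, and let $\tau\in(0,1]^n$. The set $\{0,\pm\tau\circ v_j\}$ has width at most $a$ and $\gamma_1$ functional at most $b$. Apply Theorem 4 to it, with offset $0$ at the origin and $-x$ elsewhere. This gives
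$$
\sup_{x\ge0}\big|\mathbb E\{Z(\tau\circ\chi)-x\}_+-\mathbb E\{Z(\tau\circ G)-x\}_+\big|\le C_K(\sqrt{ab}+b).\tag{20}
$$
Expanding the quadratic form gives
$$
\mathbb ER(\tau\circ\chi)^2=\sum_iM_{ii}\tau_i^2,\qquad
\operatorname{Var}R(\tau\circ\chi)^2\le C_K\sum_{i,j}M_{ij}^2=C_Kd.\tag{21}
$$

For (C2) it suffices to compare expectations of the ramps $z\mapsto(z-x)_+-(z-x')_+$, where $0\le x<x'$. These are bounded and 1-Lipschitz, and they determine convergence in law on $[0,\infty)$.

In case (a), the variables $\chi_i=\omega_i\xi_i$ are standardized and uniformly sub-exponential. For Gaussian $\omega$ this follows from $2|\omega_i\xi_i|\le\omega_i^2+\xi_i^2$. Both claims follow from (20) and (21) with $\tau=\sigma$.

In case (b), fix $L$ so large that
$$\eta^2:=\sup_{n,i}\mathbb E\,\xi_i^2\mathbf 1\{|\xi_i|>L\}\le1/4,$$
and take $n$ with $K_n>L$. Let $\xi_i'$ and $\xi_i''$ be the centered versions of $\xi_i\mathbf 1\{|\xi_i|\le L\}$ and $\xi_i\mathbf 1\{L<|\xi_i|\le K_n\}$. Put $\nu_i=\mathbb E\,\xi_i\mathbf 1\{|\xi_i|\le K_n\}$. By Cauchy–Schwarz and independence,
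$$\|\nu\|_2^2\le\sum_i\mathbb P(|\xi_i|>K_n)\le-\log\mathbb P\big(\max_i|\xi_i|\le K_n\big)\to0.$$

We have $1-2\eta^2\le\operatorname{Var}\xi_i'\le1$. Set
$$\tau_i=\sigma_i\operatorname{sd}(\xi_i'),\qquad\chi_i=\omega_i\xi_i'/\operatorname{sd}(\xi_i'),\qquad W=\omega\circ\sigma\circ\xi''.$$
With probability tending to one,
$$\omega\circ\varepsilon=\tau\circ\chi+W+\omega\circ\sigma\circ\nu.$$

The first term satisfies (20) and (21), with $K$ depending only on $L$. The last term has Euclidean norm $o_p(1)$. The vector $W$ satisfies (7) with $\alpha_1=\eta$ and $\alpha_2=2K_n$, so (12) and a direct calculation give
$$\mathbb EZ(W)\le C(\eta a+K_nb),\qquad\mathbb ER(W)^2\le\eta^2d.$$
Finally, by (8),
$$\mathbb E|Z(\tau\circ G)-Z(\sigma\circ G)|\le2\eta^2a,\qquad0\le\bar d-\sum_iM_{ii}\tau_i^2\le2\eta^2d.$$
Both $Z$ and $R$ are seminorms dominated by $\|\cdot\|_2$. Let $n\to\infty$ and then $L\to\infty$, so that $\eta\to0$. This proves (C1) and (C2).

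**Step 2: sufficiency.** If $a\to\infty$, then $Z(\sigma\circ G)/\bar a\overset p\to1$ by (T1). By (C2), $Z(\varepsilon)/\bar a\overset p\to1$. Now
$$
\frac{T^2}{\bar s^2}=\frac{d-1}d\cdot\frac{Z(\varepsilon)^2}{\bar a^2}\cdot\frac{\bar d-\bar a^2}{R(\varepsilon)^2-Z(\varepsilon)^2}.\tag{22}
$$
This tends to one by (C1) and $\limsup\bar a^2/\bar d<1$. With equal variances, $\bar s=s$ and $\delta=O(1/a)$, so Theorem 3(i) gives $\widehat\kappa/s^2=1+O_p(1/a)$.

For the rate in case (a), use $|z-\bar a|=2(z-\bar a)_+-z+\bar a$ and apply (20) at $x=\bar a$ and $x=0$. With (T1) this gives
$$\mathbb E|Z(\varepsilon)-\bar a|\le1+C_K(\sqrt{ab}+b).$$
Insert this and (21) in (22), and note that $d^{-1/2}\le1/a$.

**Step 3: necessity.** Suppose that $a$ is bounded along a subsequence. The variable $Z(\sigma\circ G)/\bar a$ has mean one, so along a further subsequence it converges in law to some $Z_\infty$. It dominates $|v_1^{\mathsf T}(\sigma\circ G)|/\bar a$, a half-normal variable whose scale is bounded away from zero. Hence $Z_\infty$ is almost surely positive and has unbounded support.

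By (C1), (C2) and (22), $T/\bar s$ converges in law to $Z_\infty$ along this subsequence. So $T^2/\bar s^2$ does not tend to one.

Let $T'$ be a copy of $T$ independent of $(T,\widehat\kappa)$. If $T^2/\widehat\kappa\overset p\to1$, then also $T'^2/\widehat\kappa\overset p\to1$, and so $T/T'\overset p\to1$. This is impossible because $Z_\infty$ is nondegenerate. ∎

### A.7 Proof of Theorem 6

Put $e=(I-M)\varepsilon$, so that $\widehat\varepsilon=\varepsilon-e$ under the null. Let $g$ be one calibration draw, and write
$$Z^*=Z(g\circ\widehat\varepsilon),\qquad R^*=R(g\circ\widehat\varepsilon),\qquad U=\bar s^2/\mathcal T(g\circ\widehat\varepsilon)^2.$$
By (8) and a direct calculation,
$$\mathbb E\{Z(g\circ e)\mid\varepsilon\}\le a\|e\|_\infty,\qquad\mathbb E\{R(g\circ e)^2\mid\varepsilon\}\le d\|e\|_\infty^2.$$
Claims (C1) and (C2) with $\omega=g$ therefore show that $Z^*/\bar a$, $R^{*2}/\bar d$ and $U$ all tend to one in probability, jointly in $(\varepsilon,g)$.

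Averaging over arbitrarily many draws requires uniform integrability. Fix $L>1$, and let $\mathcal E$ be the event, determined by $\varepsilon$, on which
$$
\mathbb P(Z^*\le2\bar a\mid\varepsilon)\ge\frac12,\qquad
\mathbb P(Z^*\le\bar a/2\mid\varepsilon)\le\frac{4^{-9}}2,\qquad
\sum_iM_{ii}\widehat\varepsilon_i^{\,2}\le Ld.
$$
Since $Z^*/\bar a\overset p\to1$ and $\mathbb E\widehat\varepsilon_i^{\,2}\le1$, Markov's inequality gives $\liminf\mathbb P(\mathcal E)\ge1-1/L$.

Given $\varepsilon$, the variable $Z^*$ is a seminorm of $g$. On $\mathcal E$, Proposition 1 with $\gamma=9$ gives
$$\mathbb E\{(\bar a/Z^*)^8\mid\varepsilon\}\le C.$$
Also $R^{*2}$ is a nonnegative combination of $\chi_1^2$ variables, with conditional mean at most $Ld$ on $\mathcal E$. Minkowski's inequality gives
$$\mathbb E\{(R^{*2}/d)^4\mid\varepsilon\}\le CL^4.$$
By (2),
$$0\le U\le\frac{2d}{\bar d-\bar a^2}\cdot\frac{R^{*2}}d\cdot\frac{\bar a^2}{Z^{*2}},$$
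and the first factor is eventually bounded. By Cauchy–Schwarz, $\mathbb E(U^2\mathbf 1_{\mathcal E})=O(1)$. Hence $\mathbb E(|U-1|\mathbf 1_{\mathcal E})\to0$.

Given $\varepsilon$, the ratio $\bar s^2/\widehat\kappa_{\rm R}$ is an average of $B$ copies of $U$. Therefore, for every $B$,
$$\mathbb E\big(|\bar s^2/\widehat\kappa_{\rm R}-1|\mathbf 1_{\mathcal E}\big)\le\mathbb E(|U-1|\mathbf 1_{\mathcal E})\to0.$$
Letting $L\to\infty$ proves the first limit, and Theorem 5 gives the second. The guard is asymptotically inactive because $\bar s\ge\bar a\to\infty$. ∎

### A.8 Proof of Proposition 7

Any finite set of unit vectors in $\operatorname{range}M$ can serve as the excluded columns. In (i) and (ii) we identify this space with $\mathbb R^d$, with basis $e_1,\dots,e_d$.

*Part (i).* Suppose $q^{1/(d-1)}\ge c\sqrt d$, and put $\eta=3/(c\sqrt d)$. For large $d$, the unit sphere of $e_1^\perp$ has an $\eta$-net with at most $(3/\eta)^{d-1}\le q$ points. Take these as directions, and add further points of that sphere to reach $q$.

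Write $G=(G_1,G')$, and let $D$ be the distance from $G'$ to the union of the lines spanned by the directions. Then $D\le\eta\|G'\|_2=O_p(1)$. Also $Z\ge(1-\eta)\|G'\|_2$, so $a\to\infty$. Moreover
$$T^2=\frac{(d-1)Z^2}{G_1^2+D^2},$$
and $G_1$ is independent of $(Z,D,\widehat\kappa)$.

If $T^2/\widehat\kappa\overset p\to1$, replacing $G_1$ by an independent copy $\widetilde G_1$ would give
$$\frac{G_1^2+D^2}{\widetilde G_1^2+D^2}\overset p\to1.$$
Choose a fixed $L$ with $\mathbb P(D^2\le L)\ge1/2$. The event $\{G_1^2\ge4L,\ \widetilde G_1^2\le L,\ D^2\le L\}$ has probability bounded away from zero, and on it the ratio is at least two. This is a contradiction.

*Part (ii).* Take the directions $(e_1\pm e_j)/\sqrt2$ for $2\le j\le d$, with $d\to\infty$. Then
$$Z=\big(|G_1|+\max_{j\ge2}|G_j|\big)/\sqrt2,\qquad a\sim\sqrt{\log d}.$$
The variance of $\max_{j\ge2}|G_j|$ tends to zero. By (9) and the concentration of $N$, we have $T/s=(Z/a)\{1+O_p(d^{-1/2})\}$. Hence $a(T^2/s^2-1)$ converges in law to $\sqrt2(|G_1|-\mathbb E|G_1|)$.

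*Part (iii).* Let $n$ be even and the core empty, so that $d=n-1$. Fix a positive integer $\ell$, and mark $m=\lfloor n^{3/4}\rfloor$ disjoint blocks of $2\ell$ consecutive rows. Take as columns the $q=2^m$ vectors obtained from $(1,-1,\dots,1,-1)$ by reversing the sign on any subset of the blocks. All of them are centered.

Let $S_k$ be the alternating sum of the errors over block $k$, and $S_0$ the alternating sum over the remaining rows. Then
$$Z(\varepsilon)=n^{-1/2}\sum_{k=0}^m|S_k|.$$
Taking Gaussian errors in this formula gives $a\sim m\sqrt{4\ell/(\pi n)}$. Thus $a\to\infty$ and $a^2/d\to0$. By (4), $b\le Cm/\sqrt n$, so $\limsup b/a\le C/\sqrt\ell$. This is at most $\eta$ for large $\ell$.

For symmetric $\pm1$ errors, the law of large numbers gives $\sqrt n\,Z(\varepsilon)/m\overset p\to\mathbb E|S_1|$ and $R(\varepsilon)^2/d\overset p\to1$. Theorem 3 gives $\widehat\kappa/a^2\overset p\to1$. Therefore
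$$\frac{T^2}{\widehat\kappa}\overset p\to\frac{\pi(\mathbb E|S_1|)^2}{4\ell}.$$
Since $\mathbb E|S_1|$ is a positive rational number, the limit is irrational and so differs from one. ∎
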